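# A Randomized Polynomial Time Approach for Low Rank Matrix Approximation with a Fixed Number of Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of finding a nearest matrix of rank at most $r$, in a componentwise weighted Frobenius norm, subject to $m$ linear equality or inequality constraints. Let $s$ be the number of weights different from one, and let $k=m+s$. We show that for every fixed $k$ the problem can be solved globally, to accuracy $\varepsilon$, in randomized time polynomial in the input length and $\log(1/\varepsilon)$. The rank is part of the input, and a duality gap is allowed. The basic method has exponent $O(k)$. It returns an $\varepsilon$-feasible matrix whose objective value exceeds that of any feasible matrix in a prescribed ball by at most $\varepsilon$. It also applies to positive semidefinite matrices and to orthogonal projectors. For rectangular matrices and positive weights, we remove the ball and satisfy the constraints exactly, with exponent $O(k)$ if $r>2m$ and $O(k^2)$ otherwise. Under the randomized exponential time hypothesis, no method has exponent $o(k)$. The main tool is an extension of the Eckart–Young theorem: a solution of the penalized problem selects singular values of a multiplier-shifted data matrix, and at most $k$ pairs are selected out of order.

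**Key words:** low rank approximation, linear constraints, Lagrange multipliers, global optimization, rational approximation

## 1 Introduction

Low rank models often have to respect side information. A factor model of covariances may have to reproduce some portfolio variances or stressed entries, and a principal subspace may have to represent each of several populations well. Without such conditions, a nearest matrix of given rank comes from one singular value decomposition [8]. With them, the problem is usually left to local methods.

Let $\|\cdot\|$ be the Frobenius norm, "$\circ$" the Hadamard product, and $\mathcal S^n$ the space of symmetric $n\times n$ matrices. We consider

$$\begin{array}{ll}\min & \theta(X):=\frac12\|H\circ(X-C)\|^2\\ \text{s.t.} & \mathcal AX\in b+\mathcal Q,\\ & X\in\mathcal K.\end{array}\tag{1}$$

Here $C$ and the nonnegative weight matrix $H$ belong to a matrix space $\mathbb X$, the map $\mathcal A:\mathbb X\to\mathbb R^m$ is linear, and $\mathcal Q=\{0\}^p\times\mathbb R_+^{m-p}$. For a given $r\in\{1,\dots,n\}$, we allow three choices:

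- **(K1)** $\mathbb X=\mathbb R^{n\times n'}$ with $n\le n'$, and $\mathcal K=\{X\mid\operatorname{rank}X\le r\}$;
- **(K2)** $\mathbb X=\mathcal S^n$ and $\mathcal K=\{X\mid X\succeq0,\ \operatorname{rank}X\le r\}$;
- **(K3)** $\mathbb X=\mathcal S^n$ and $\mathcal K$ is the set of orthogonal projectors of rank $r$.

In the last two cases, $n':=n$. Throughout, $s$ is the number of entries of $H$ different from one, and $k:=m+s\ge1$.

Gao and Sun [9] developed a majorized penalty method for correlation matrices, a special case of (K2), and proposed (K1) for further research. Their method yields stationary points of a penalized problem. Extending a result of Zhang and Wu [23], they also certify global optimality when a truncated spectral decomposition at a dual solution gives a suitable primal solution [9, Theorem 4.4]. Grussler, Rantzer and Giselsson [12] give related certificates for general convex constraints. All these certificates require a zero duality gap.

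Several other approaches are relevant. Golub, Hoffman and Stewart [10] solved (K1) in closed form when whole columns are prescribed. Local methods for general structures are discussed in [6]. The algebraic methods of [18, 15] compute all critical points, but even the generic unconstrained problem has $\binom nr$ of them. The global method of [3] uses branching, and the approximation schemes of [20, 4] for weighted or constrained problems take time exponential in a power of $r$.

The closest complexity results concern systems with few quadratic forms. They are due to Barvinok [1] and to Grigoriev and Pasechnik [11]; see also [5]. After the substitution $X=UV^T$, they solve (K1) with exponent $O(k+r^2)$. This is polynomial only when the rank is fixed too. For (K3), Tantipongpipat et al. [22] give polynomial algorithms for fair principal component analysis when there are two groups, or when both the rank and the number of groups are fixed. To our knowledge, no polynomial algorithm was known for an arbitrary fixed number of constraints and unrestricted rank.

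This paper removes the rank from the exponent. Write $B$ for the input length plus the number of bits of accuracy requested. We prove the following.

1. In all three cases, a randomized method with running time $B^{O(k)}$ finds an $\varepsilon$-feasible point of $\mathcal K$ that is $\varepsilon$-optimal relative to the feasible points in a prescribed ball (Theorem 4.1). It needs no constraint qualification or genericity assumption.
2. For (K1) with positive weights, one can find an exactly feasible, globally $\varepsilon$-optimal matrix in randomized polynomial time for each fixed $k$ (Theorem 4.2).
3. Under the randomized exponential time hypothesis, the exponent $O(k)$ is optimal (Theorem 5.1).

The unit diagonal of a correlation matrix counts as $n$ constraints. For that problem our exponent is therefore independent of the rank but not constant; see Remark 4.4.

Our starting point is to ask what the multipliers still determine when the certificate of [9] fails. We show that a solution keeps a set of singular values that differs from the leading set by at most $k$ inversions. After a small random perturbation, the same bound covers near ties. The solution can then be described by $O(k)$ real parameters. Its dependence on them may have exponential algebraic degree, but rational approximation reduces the degree to a polynomial.

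Section 2 collects the tools. Section 3 proves the structure theorem, and Section 4 presents the method. Section 5 gives the lower bound, and Section 6 concludes.

## 2 Preliminaries

All data are rational and written as dense arrays of total bit length $L$. Thus $n',k\le L$. We are also given an accuracy $\varepsilon\in(0,1)$, which we take to be a power of $1/2$, and a positive integer radius $R$. Put
$$B:=L+\lceil\log_2(R/\varepsilon)\rceil.$$
Time means bit operations, and all constants in $O(\cdot)$ are absolute. We call a positive rational number *moderate* if it can be computed from the data in time $B^{O(1)}$. We write $\operatorname{viol}(X)$ for the largest violation of one of the $m$ linear constraints.

If $h:\mathbb R\to\mathbb R$ has Lipschitz constant $c$, then
$$\|h(S)-h(S')\|\le c\|S-S'\|,\qquad S,S'\in\mathcal S^n.\tag{2}$$
Indeed, in orthonormal eigenbases the square of the left side is $\sum_{i,j}(h(\lambda_i)-h(\lambda'_j))^2\langle u_i,u'_j\rangle^2$.

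A nearest point of $\mathcal K$ to a rational matrix $\widetilde X$ is obtained from its singular value or spectral decomposition. These decompositions can be approximated in time polynomial in the input length and the number of bits requested. Rounding the factors therefore gives, for any moderate $\omega$, a rational matrix
$$X\in\mathcal K\quad\text{with}\quad\|X-\widetilde X\|\le\operatorname{dist}(\widetilde X,\mathcal K)+\omega.\tag{3}$$
In the three cases, $X$ has the form $UV^T$, $VV^T$ and $V(V^TV)^{-1}V^T$, respectively. The factors are rational, have $r$ columns, and have norm at most $\|\widetilde X\|+n+1$.

We use two results from real algebraic geometry.

**Proposition 2.1** ([2]) *Given $q$ polynomials of degree at most $d\ge2$ in $v$ variables, with integer coefficients of bit length at most $\tau$, one can list all sign vectors that they attain on $\mathbb R^v$ in time $(qd)^{O(v)}\tau^{O(1)}$.*

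**Proposition 2.2** ([11]) *Let $G:\mathbb R^N\to\mathbb R^v$ be a quadratic map and $f$ a polynomial of degree at most $d\ge2$ on $\mathbb R^v$, both with integer coefficients of bit length at most $\tau$. In time $(dN)^{O(v)}\tau^{O(1)}$, one can compute real algebraic points meeting every connected component of $\{x\mid f(G(x))=0\}$.*

The following projectors will take the place of the leading spectral projector.

**Definition 2.3** *Let $S\in\mathcal S^n$ and $g>0$. A matrix $P$ is $(k,g)$-admissible for $S$ if there are an orthonormal eigenbasis $u_1,\dots,u_n$ of $S$, with eigenvalues $\lambda_1,\dots,\lambda_n$, and an index set $\alpha$ such that*
$$P=\sum_{i\in\alpha}u_iu_i^T,\qquad\big|\{(i,j)\mid i\in\alpha,\ j\notin\alpha,\ \lambda_i-\lambda_j<g\}\big|\le k.$$

Whatever their rank, such projectors can be approximated by a few rational maps with few parameters.

**Proposition 2.4** *Let $\Lambda\ge1$ and $g,\nu\in(0,1)$ be moderate. There are a moderate number $\nu'$ and a list of at most $(3n+1)^{2k}$ maps $\Phi:\mathcal S^n\times\mathbb R^{5k+2}\to\mathcal S^n$ with the following properties.*

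*(a) If $\|S\|\le\Lambda$ and $P$ is $(k,g)$-admissible for $S$, then some $\Phi$ in the list and some $w$ satisfy $\|\Phi(S',w)-P\|\le\nu$ for all $S'\in\mathcal S^n$ with $\|S'-S\|\le\nu'$.*

*(b) Let $S(y)$ be a symmetric matrix of polynomials of degree at most two in $y\in\mathbb R^k$, with rational coefficients of length $B^{O(1)}$. Then the entries of each $\Phi(S(y),w)$ are quotients of polynomials with a common, everywhere positive denominator. Their degrees and coefficient lengths are $B^{O(1)}$, and all of them can be computed in time $B^{O(k)}$.*

**Proof.** The proof is given in Appendix A. □

## 3 The structure of the solutions

In this section we assume that all weights are positive and that (1) has a feasible point of norm at most $R$. Let $X_R$ minimize $\theta$ among these points, and put $\theta_R:=\theta(X_R)$.

### 3.1 The penalty function

Choose a moderate $a\ge1$ that bounds $\|C\|$, $R$, every $1/H_{ij}$, and the values of $\theta$ on the ball of radius $R$. Put $R_1:=32a^2$. Next choose a moderate $\omega\le1/(4n)$ such that
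$$|\theta(X)-\theta(X')|\le\varepsilon/8\quad\text{and}\quad\|\mathcal A(X-X')\|\le\varepsilon/8\tag{4}$$
whenever $\|X\|,\|X'\|\le R_1+2$ and $\|X-X'\|\le4n\omega$. Define the moderate numbers
$$\rho:=\frac{64a}{\varepsilon^2},\qquad\eta:=\min\Big\{\frac{\omega}{4n},\frac{\varepsilon}{16n'R_1}\Big\},\qquad\gamma:=\frac{\eta}{4n'^2R_1},\qquad g:=\gamma\eta^2.\tag{5}$$

In contrast to [9], we keep the rank constraint and penalize the linear ones:
$$F(X):=\theta(X)+\frac\rho2\operatorname{dist}^2(\mathcal AX-b,\mathcal Q).$$
Let $\mathcal B:\mathbb X\to\mathbb R^k$ list the components of $\mathcal AX$ and the entries $X_{ij}$ with $H_{ij}\ne1$. Then
$$F(X)=\tfrac12\|X-C\|^2+\varphi(\mathcal BX),\tag{6}$$
where $\varphi$ has a Lipschitz gradient. It need not be convex.

We first show that a small random linear perturbation produces quadratic growth. The argument is a quantitative form of the one behind Jensen's lemma for semiconvex functions [7, Lemma A.3]. Write $\mathcal C_t:=\{\xi\in\mathbb X\mid|\xi_{ij}|\le t\text{ for all }i,j\}$. Every $\xi\in\mathcal C_\eta$ satisfies $\|\xi\|\le n'\eta\le1$.

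**Proposition 3.1** *Let $\xi$ be uniformly distributed on $\mathcal C_\eta$. With probability at least $3/4$, there is $\overline X\in\mathcal K$ with $\|\overline X\|\le R_1$ such that*
$$F(X)-\langle\xi,X\rangle\ge F(\overline X)-\langle\xi,\overline X\rangle+\frac\gamma2\|X-\overline X\|^2\qquad\forall X\in\mathcal K.\tag{7}$$

**Proof.** For $\zeta\in\mathcal C_{\eta-\gamma R_1}$, let
$$F_\zeta(X):=F(X)-\langle\zeta,X\rangle-\frac\gamma2\|X\|^2.$$
We have $F_\zeta(X_R)\le2a$. Since $F(X)\ge\|X-C\|^2/(2a^2)$ and $\gamma\le1/(8a^2)$, every $X$ with $\|X\|>R_1$ satisfies
$$F_\zeta(X)\ge\frac{\|X\|^2}{16a^2}-\|X\|>2a.$$
Hence $F_\zeta$ attains its minimum over $\mathcal K$, and all minimizers have norm at most $R_1$. The set $\Gamma$ of pairs $(\zeta,\overline X)$, with $\overline X$ such a minimizer, is compact.

For $(\zeta,\overline X)\in\Gamma$, put $\xi:=\zeta+\gamma\overline X\in\mathcal C_\eta$. The function $F(X)-\langle\xi,X\rangle-\frac\gamma2\|X-\overline X\|^2$ differs from $F_\zeta(X)$ by a constant. Thus (7) holds for this $\xi$.

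For two pairs in $\Gamma$, adding the two minimality inequalities gives $\langle\zeta_1-\zeta_2,\overline X_1-\overline X_2\rangle\ge0$. It follows that $\|\xi_1-\xi_2\|\ge\|\zeta_1-\zeta_2\|$. So $\xi\mapsto\zeta$ is a well defined 1-Lipschitz map from a compact subset of $\mathcal C_\eta$ onto $\mathcal C_{\eta-\gamma R_1}$. Such a map cannot increase volume. The probability of that subset is therefore at least
$$(1-\gamma R_1/\eta)^{\dim\mathbb X}\ge3/4.\qquad\square$$

### 3.2 An Eckart–Young theorem with side constraints

The critical points of the unconstrained distance function and their Hessians are classical [13]. The next theorem limits how far the term $\varphi(\mathcal BX)$ can move a minimizer from the leading truncation. It holds for every $\gamma\ge0$.

**Theorem 3.2** *Suppose that $\overline X\in\mathcal K$ satisfies (7). Put*
$$y:=-\nabla\varphi(\mathcal B\overline X),\qquad M:=C+\xi+\mathcal B^*y.$$
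*There are an orthogonal matrix $U$, a matrix $V\in\mathbb R^{n'\times n}$ with orthonormal columns, and vectors $\mu\in\mathbb R^n$ and $x\in\mathbb R^n_+$ such that*
$$M=U\operatorname{diag}(\mu)V^T,\qquad\overline X=U\operatorname{diag}(x)V^T.$$
*Here $\mu\ge0$ in case (K1), and $V=U$ otherwise. On the set $\alpha_0:=\{i\mid x_i>0\}$, we have $x_i=\mu_i$ in cases (K1) and (K2), and $x_i=1$ in case (K3). Moreover,*
$$\big|\{(i,j)\mid i\in\alpha_0,\ j\notin\alpha_0,\ \mu_i-\mu_j<\gamma x_i\}\big|\le k.\tag{8}$$

**Proof.** Majorize $\varphi$ by its linearization at $\mathcal B\overline X$ plus a quadratic term. By (6) and (7), there is $\kappa$ such that, for all $X\in\mathcal K$,
$$\frac\gamma2\|X-\overline X\|^2\le\frac12\|X-M\|^2-\frac12\|\overline X-M\|^2+\kappa\|\mathcal B(X-\overline X)\|^2.\tag{9}$$
The right side is nonnegative and vanishes at $\overline X$. Hence $\langle M-\overline X,X'(0)\rangle=0$ for every smooth curve $X(t)$ in $\mathcal K$ with $X(0)=\overline X$.

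In case (K1), the curves $(I+tK)\overline X$ and $\overline X(I+tK)$, with $K$ arbitrary, give $(M-\overline X)\overline X^T=0$ and $\overline X^T(M-\overline X)=0$. The singular value decompositions of $\overline X$ and $M-\overline X$ can thus be joined into one of $M$. In case (K2), the curves $(I+tK)\overline X(I+tK)^T$ give $(M-\overline X)\overline X=0$. In case (K3), the curves $e^{tK}\overline Xe^{-tK}$, with $K$ skew-symmetric, give $M\overline X=\overline XM$. In each case we obtain the stated decompositions.

Let $\mathcal J$ be the set in (8). For a skew-symmetric $K$ supported on $\mathcal J$ and its transpose, consider
$$X(t):=Ue^{tK}\operatorname{diag}(x)e^{-tK}V^T.$$
This curve lies in $\mathcal K$ and has constant norm. The $i$th diagonal entry of $e^{tK}\operatorname{diag}(x)e^{-tK}$ is $x_i+t^2\sum_jK_{ij}^2(x_j-x_i)+O(t^3)$. Consequently,
$$\frac12\|X(t)-M\|^2-\frac12\|\overline X-M\|^2=t^2\sum_{(i,j)\in\mathcal J}K_{ij}^2x_i(\mu_i-\mu_j)+O(t^3).$$
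Also,
$$\frac12\|X(t)-\overline X\|^2=t^2\sum_{(i,j)\in\mathcal J}K_{ij}^2x_i^2+O(t^3).$$

Suppose that $|\mathcal J|>k$. Since $X'(0)$ is linear in $K$, we can choose $K\ne0$ with $\mathcal BX'(0)=0$. The last term of (9) is then $O(t^4)$. Dividing by $t^2$ and letting $t\to0$ gives
$$\sum_{(i,j)\in\mathcal J}K_{ij}^2x_i(\mu_i-\mu_j-\gamma x_i)\ge0.$$
This contradicts the definition of $\mathcal J$. □

**Remark 3.3** Without the term $\varphi$ and with $\gamma=0$, the proof gives (8) with $k=0$, which is the ordering in the Eckart–Young theorem. With constraints, inversions do occur. In case (K1), take $n=n'=2$, $r=1$, $C=0$ and unit weights, and prescribe $X_{11}=1$ and $X_{12}=X_{21}=2$. The only feasible matrix has $X_{22}=4$. Its Lagrange multipliers give
$$M=\begin{bmatrix}-15&10\\10&0\end{bmatrix},$$
whose singular values are $20$ and $5$. The solution keeps the smaller one.

To treat the three cases together, let $S(M):=MM^T$ in case (K1) and $S(M):=M$ otherwise. Let $\mathcal T(P,M)$ denote $PM$, $PMP$ and $P$ in cases (K1), (K2) and (K3), respectively. The bounds $\|\overline X\|\le R_1$ and $\|\xi\|\le1$ give a moderate $\Lambda_0\ge1$, independent of $\xi$, such that $\|M\|\le\Lambda_0$.

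**Corollary 3.4** *Let $\xi$ and $\overline X$ satisfy the conclusion of Proposition 3.1. Then*
$$\theta(\overline X)\le\theta_R+\varepsilon/8,\qquad\operatorname{viol}(\overline X)\le\varepsilon/4.$$
*Moreover, there is a $(k,g)$-admissible $P$ for $S(M)$ such that $\widehat X:=\mathcal T(P,M)$ lies in $\mathcal K$ and $\|\widehat X-\overline X\|\le\omega/2$.*

**Proof.** Taking $X=X_R$ in (7) gives
$$F(\overline X)\le\theta_R+2n'\eta R_1\le\theta_R+\varepsilon/8\le2a.$$
The first two claims follow from the definitions of $F$ and $\rho$.

The interval $[\eta,2\eta]$ contains an open subinterval of length $\eta/(n+1)$ that contains no $x_i$. Let $\alpha$ consist of the indices for which $x_i$ lies above this subinterval. Let $P$ project onto the corresponding columns of $U$. Then $\widehat X$ is obtained from $\overline X$ by deleting some terms with $x_i\le2\eta$, and in case (K3) nothing is deleted. Thus $\widehat X\in\mathcal K$ and $\|\widehat X-\overline X\|\le2n\eta\le\omega/2$.

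Let $i\in\alpha$ and $j\notin\alpha$. If $j\in\alpha_0$, then $\mu_i-\mu_j=x_i-x_j\ge\eta/(n+1)\ge\gamma\eta$. If $j\notin\alpha_0$, then (8) gives $\mu_i-\mu_j\ge\gamma\eta$, with at most $k$ exceptions. In case (K1) this inequality implies $\mu_i^2-\mu_j^2\ge\gamma\eta^2$, since $\mu_i\ge\eta$ and $\mu_j\ge0$. Hence $P$ is $(k,g)$-admissible in all three cases. □

## 4 The multiplier search method

### 4.1 The method and its complexity

Apply Proposition 2.4 with $\Lambda=\Lambda_0^2$, with $g$ from (5), and with $\nu=\omega/(12\Lambda_0)$. Put
$$\nu'':=\min\{\omega/16,\ \nu'/(3\Lambda_0)\}.$$
Let $\mathcal K^\omega$ be the set of matrices in $\mathbb X$ within distance $\omega$ of $\mathcal K$ in the spectral norm. None of the parameters requires knowledge of a feasible point.

**The Multiplier Search Method (MSM)**

**Step 0.** Divide $\mathcal C_\eta$ dyadically into congruent boxes of diameter at most $\nu''$. Draw the center $\tilde\xi$ of a uniformly random box. Put $\widetilde M(y):=C+\tilde\xi+\mathcal B^*y$.

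**Step 1.** For each map $\Phi$ in the list of Proposition 2.4, form
$$X_\Phi(y,w):=\mathcal T\big(\Phi(S(\widetilde M(y)),w),\,\widetilde M(y)\big),\qquad(y,w)\in\mathbb R^{6k+2}.$$
Let $\mathcal X$ be the set of all values $X$ of these maps such that
$$\|X\|\le R_1+1,\qquad X\in\mathcal K^\omega,\qquad\operatorname{viol}(X)\le\varepsilon/2.\tag{10}$$
If $\mathcal X$ is empty, report failure.

**Step 2.** By bisection, find $t\le\inf_{\mathcal X}\theta+\varepsilon/4$ such that $\{X\in\mathcal X\mid\theta(X)\le t\}$ is nonempty. By bisection on the matrix entries, find a rational $\widetilde X\in\mathbb X$ within distance $\omega$ of a point of this set.

**Step 3.** Return a rational $X\in\mathcal K$ satisfying (3).

If some weights are zero, we first replace them by a moderate $h$ with $h^2(R+\|C\|)^2\le\varepsilon$, and then run the MSM with accuracy $\varepsilon/2$.

**Theorem 4.1** *For each of (K1), (K2) and (K3), and for every rank $r$, the MSM runs in time $B^{O(k)}$. It either reports failure or returns a rational $X\in\mathcal K$ with $\operatorname{viol}(X)\le\varepsilon$. If (1) has a feasible point of norm at most $R$, then with probability at least $3/4$ it returns such a matrix with*
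$$\theta(X)\le\min\{\theta(Y)\mid Y\text{ is feasible for (1)},\ \|Y\|\le R\}+\varepsilon.$$

**Proof.** Replacing the zero weights does not decrease $\theta$ anywhere, and it increases $\theta_R$ by at most $\varepsilon/2$. We may therefore assume that all weights are positive.

We first bound the running time. Step 0 uses $B^{O(1)}$ random bits. By Proposition 2.4(b), each $X_\Phi$ is a rational map of degree $B^{O(1)}$ in $6k+2$ variables, with a positive denominator.

By Weyl's inequalities, membership in $\mathcal K^\omega$ has the following description.

- In case (K1), at most $r$ eigenvalues of $XX^T$ exceed $\omega^2$.
- In case (K2), at most $r$ eigenvalues of $X$ exceed $\omega$, and none is below $-\omega$.
- In case (K3), $r$ eigenvalues lie in $[1-\omega,1+\omega]$, and the others lie in $[-\omega,\omega]$.

Descartes' rule of signs is exact for polynomials with only real roots. So these conditions are determined by the signs of the coefficients of at most four shifted characteristic polynomials.

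The other conditions in (10), the bound $\theta(X)\le t$, and interval bounds on the entries are polynomial inequalities in $X$. After clearing denominators, each emptiness test in Steps 1 and 2 involves $B^{O(1)}$ polynomials for each $\Phi$. Their degrees and coefficient lengths are $B^{O(1)}$. Proposition 2.1 performs the test in time $B^{O(k)}$. There are $B^{O(1)}$ bisection steps and $B^{O(k)}$ maps, which gives the time bound.

Next, let $X^1\in\mathcal X$ satisfy $\theta(X^1)\le t$ and $\|X^1-\widetilde X\|\le\omega$. Since $\operatorname{dist}(X^1,\mathcal K)\le n\omega$, the output satisfies $\|X-X^1\|\le4n\omega$. By (4),
$$\operatorname{viol}(X)\le\varepsilon,\qquad\theta(X)\le\inf_{\mathcal X}\theta+3\varepsilon/8.\tag{11}$$

It remains to bound this infimum. We may regard $\tilde\xi$ as the center of the box containing a uniform $\xi\in\mathcal C_\eta$. With probability at least $3/4$, Corollary 3.4 applies to $\xi$. Let $y$, $M$, $P$ and $\widehat X$ be the resulting objects. Then
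$$\|\widetilde M(y)-M\|\le\nu'',\qquad\|S(\widetilde M(y))-S(M)\|\le3\Lambda_0\nu''\le\nu'.$$
By Proposition 2.4(a), there are $\Phi$ and $w$ such that $\Phi(S(\widetilde M(y)),w)$ is within $\nu$ of $P$. In particular, its spectral norm is at most two. The matrix $X^\circ:=X_\Phi(y,w)$ thus satisfies
$$\|X^\circ-\widehat X\|\le3\Lambda_0\nu+4\nu''\le\omega/2.$$
Hence $X^\circ\in\mathcal K^\omega$ and $\|X^\circ-\overline X\|\le\omega$. By (4) and Corollary 3.4, $X^\circ$ satisfies (10) and $\theta(X^\circ)\le\theta_R+\varepsilon/4$. Together with (11), this proves the theorem. □

Running the method $j$ times and keeping the best output reduces the error probability to at most $4^{-j}$.

### 4.2 Exact feasibility

A small violation does not in general mean that a feasible matrix is nearby. When the rank is large compared with $m$, however, a correction can be absorbed into the existing factors.

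**Theorem 4.2** *Assume that all weights are positive. Let $\theta^*$ be the optimal value of (1), and take $B=L+\log_2(1/\varepsilon)$.*

*(a) In case (K1), one can decide whether (1) is feasible. If it is, one can compute, with probability at least $3/4$, an exactly feasible $X$ with $\theta(X)\le\theta^*+\varepsilon$. If $r>2m$, the time is $B^{O(k)}$ and $X$ is rational. If $r\le2m$, the time is $B^{O(k^2)}$ and $X$ has real algebraic entries.*

*(b) In case (K2), suppose that $r>m$ and that the input includes a rational $X^0\succ0$ with $\mathcal AX^0\in b+\mathcal Q$. Then (1) is feasible. In time $B^{O(k)}$ one can compute, with probability at least $3/4$, a rational $X\in\mathcal K$ that lies within $\varepsilon$ of the feasible set and satisfies $|\theta(X)-\theta^*|\le\varepsilon$.*

**Proof.** We write $c$ for various computable bounds of size $2^{L^{O(1)}}$ that do not depend on the accuracy.

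*Part (a), with $r>2m$.* Every vector in the range of $\mathcal A$ is the image of a matrix with at most $m$ nonzero entries, and such a matrix has rank at most $m$. So feasibility is decided by linear programming, and a feasible problem has a feasible point of norm at most $c$. Since the weights are positive, we obtain a radius $R\le c$ with $\theta_R=\theta^*$.

Run the MSM with an accuracy $\beta$ to be chosen. As $R_1$ does not depend on $\beta$, the output is $X=UV^T$ with $\|U\|,\|V\|\le c$. By Hoffman's bound in the quantitative form [21, Theorem 10.5], a linear program yields a rational $D$ with
$$\mathcal A(X+D)\in b+\mathcal Q,\qquad\|D\|\le c\beta.\tag{12}$$
Passing to a basic solution with the same image under $\mathcal A$, we may assume that $D$ has at most $m$ nonzero entries. By Cramer's rule, this only changes $c$. Choose a positive rational $\delta\le c\sqrt\beta$ with $|D_{ij}|\le\delta^2$ for all $i,j$.

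We treat the nonzero entries $D_{ij}$ one after another. Let $e_i$ and $e_j$ be coordinate vectors. Since $r>2m$, there is a rational $z\in\mathbb R^r$ with $\|z\|_\infty=1$ such that
$$\mathcal A(e_iz^TV^T)=0,\qquad\mathcal A(Uze_j^T)=0.$$
Update both factors by
$$U\leftarrow U+\delta e_iz^T,\qquad V\leftarrow V+\frac{D_{ij}}{\delta\|z\|^2}e_jz^T.$$
This changes $\mathcal A(UV^T)$ by exactly $D_{ij}\mathcal A(e_ie_j^T)$, and it changes each factor by at most $\delta\sqrt r$.

After at most $m$ updates, $UV^T$ is feasible and lies within $c\sqrt\beta$ of $X$. A suitable $\beta$ of order $\varepsilon^2/c$ gives the required accuracy. Each update multiplies the bit lengths by at most $L^{O(1)}$, so the total time is $B^{O(k)}$.

*Part (a), with $r\le2m$.* This case follows from Proposition 2.2. Write $X=UV^T$ and use $\|X\|^2=\langle U^TU,V^TV\rangle$. The constraints and the objective are then polynomials of degree at most two in the quadratic expressions
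$$U^TU,\qquad V^TV,\qquad\langle C,UV^T\rangle,\qquad\mathcal B(UV^T).$$
Introduce squared slack variables for the inequalities, including a possible bound $\theta\le t$, and sum the squares of the resulting equations. Proposition 2.2 applies with $v=O(r^2+k)=O(k^2)$. It decides feasibility and gives a feasible point of norm at most $2^{L^{O(k^2)}}$ if one exists. Bisection on $t$ finishes this case.

*Part (b).* Let $V\in\mathbb R^{n\times r}$ and $v\in\mathbb R^n$. Since $r>m$, there is a unit vector $z$ with $\mathcal A(Vzv^T+vz^TV^T)=0$. Replacing $V$ by $V+vz^T$ adds exactly $\mathcal A(vv^T)$ to $\mathcal A(VV^T)$. Apply this to each term in the spectral decomposition of a matrix $Z\succeq0$. We obtain $V'\in\mathbb R^{n\times r}$ with
$$\mathcal A(V'V'^T)=\mathcal A(VV^T+Z),\qquad\|V'-V\|\le\sqrt{n\operatorname{tr}Z}.\tag{13}$$
Taking $V=0$ and $Z=X^0$ proves feasibility and gives a radius $R\le c$ with $\theta_R=\theta^*$.

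Now run the MSM with accuracy $\beta$ to obtain $X=VV^T$, and take a symmetric $D$ as in (12). Put $t:=\|D\|/\lambda_{\min}(X^0)$. Then $t\le c\beta$, and we choose $\beta$ small enough that $t\le1$. The matrix $Z:=tX^0+(1-t)D$ is positive semidefinite. Moreover,
$$(1-t)X+Z=(1-t)(X+D)+tX^0$$
satisfies the linear constraints. Applying (13) to $\sqrt{1-t}\,V$ and $Z$ gives a feasible matrix within $c\sqrt\beta$ of $X$. Hence $\theta^*-c\sqrt\beta\le\theta(X)\le\theta^*+\beta$ when the MSM succeeds. Again a suitable $\beta$ of order $\varepsilon^2/c$ suffices. □

Case (K3) gives a polynomial algorithm for fair principal component analysis [22] with any fixed number of groups and any target dimension.

**Corollary 4.3** *Let $A_1,\dots,A_k\in\mathcal S^n$ and $b_1,\dots,b_k$ be rational, and let $1\le r\le n$. In time $(L+\log(1/\varepsilon))^{O(k)}$ one can compute, with probability at least $3/4$, a rational orthogonal projector of rank $r$ that maximizes $\min_l(\langle A_l,P\rangle-b_l)$ over all such projectors $P$, up to an additive error $\varepsilon$.*

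**Proof.** Bisect on $t$, applying Theorem 4.1 with $R=n$ and accuracy $\varepsilon/2$ to the constraints $\langle A_l,P\rangle\ge b_l+t$. Every returned projector has value at least $t-\varepsilon/2$. Repeat each call often enough that, with overall probability at least $3/4$, failure occurs only when $t$ exceeds the optimum. Stop when the bisection interval has length at most $\varepsilon/2$. □

**Remark 4.4** Theorem 4.1 covers low rank approximation with a fixed number of missing entries. In cases (K1) and (K2), a diagonal scaling also covers weights that equal $h_ih'_j$ outside $s$ positions, where $h,h'>0$ are given rational vectors and $h=h'$ for (K2). For the correlation matrix problem of [9] with unit weights and $q$ off-diagonal constraints, the time is $B^{O(n+q)}$ for every rank. A polynomial bound cannot be expected there, since the case $r=1$ contains the maximum cut problem.

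## 5 A lower bound on the exponent

The randomized exponential time hypothesis states that, for some $c>0$, no bounded error algorithm solves 3-SAT with $N$ variables in time $2^{cN}$ times a polynomial. By the sparsification lemma [14] and the textbook reduction, it implies the same statement for Subset Sum with $N$ numbers. Splitting an instance into groups, as we do below, is a standard device; compare [19].

**Theorem 5.1** *Under the randomized exponential time hypothesis, no algorithm achieves the guarantee of Theorem 4.1 in time $f(k)B^{o(k)}$, for any function $f$. This holds already for (K1) with unit weights and equality constraints, both for $r=1$ and for $r=2m+1$.*

**Proof.** Consider $N$ positive integers with total $W$, and an integer target $\tau$. Split them into $\ell$ groups of size at most $\lceil N/\ell\rceil$. Let $D_l$ be the diagonal matrix listing all subset sums of group $l$, and put $T:=1+\ell+\ell W^2$.

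Let $z=(z_0,z_1,t_1,\dots,t_\ell,x_1,\dots,x_\ell)$, where $x_l$ is a vector of the same order as $D_l$ and the other components are scalars. Consider the $m=3\ell+3$ equations
$$\begin{gathered}z_0^2=1,\qquad z_0\sum_lt_l=\tau,\qquad\|z\|^2=T,\\ \|x_l\|^2=1,\qquad x_l^TD_lx_l=z_0t_l,\qquad x_l^TD_l^2x_l=t_l^2,\qquad l=1,\dots,\ell.\end{gathered}\tag{14}$$
A subset with sum $\tau$ gives a solution in which the $x_l$ are coordinate vectors and $z_1$ is a slack variable.

Conversely, suppose that each equation holds up to an error $\beta':=1/(100\ell^2T)$. Let $\delta_1,\delta_2,\delta_3$ be the errors in the three equations for group $l$. Then
$$\|(D_l-z_0t_lI)x_l\|^2=t_l^2(1-z_0^2)+z_0^2t_l^2\delta_1-2z_0t_l\delta_2+\delta_3\le8T\beta'.$$
Since $\|x_l\|^2\ge1/2$, the number $z_0t_l$ is within $4\sqrt{T\beta'}=2/(5\ell)$ of a diagonal entry of $D_l$. The sum of these entries is an integer at distance less than one from $\tau$. So the Subset Sum instance has a solution.

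Write (14) as $\langle A_i,zz^T\rangle=b_i$ with symmetric $A_i$, and let $a\ge1$ be an integer bound on all $\|A_i\|$. Put
$$\beta:=\frac{\beta'}{4a^2},\qquad\Lambda:=2T+\frac{4T^2}{\beta},\qquad C:=\begin{bmatrix}0&0\\0&\Lambda I_{r-1}\end{bmatrix}.$$
Partition $X$ in the same way and impose $\langle A_i,X_{11}\rangle=b_i$. If the Subset Sum instance has a solution, then $X=\operatorname{diag}(zz^T,\Lambda I_{r-1})$ is feasible, with $\|X-C\|=T$ and $\|X\|\le T+r\Lambda$. With $R\ge T+r\Lambda$ and $\varepsilon\le\beta$, the algorithm then returns, with probability at least $3/4$, a matrix satisfying
$$\operatorname{rank}X\le r,\qquad\operatorname{viol}(X)\le\beta,\qquad\|X-C\|\le T+\beta.\tag{15}$$

We show that (15) in turn implies that the instance has a solution. The blocks $X_{12}$, $X_{21}$ and $X_{22}-\Lambda I$ have norm at most $2T$. Hence the Schur complement $Y:=X_{11}-X_{12}X_{22}^{-1}X_{21}$ exists, has rank at most one, and satisfies $\|Y-X_{11}\|\le\beta$. For $r=1$, simply take $Y=X$.

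Write $Y=uv^T$ with $\|u\|=\|v\|$. Then $\|u\|^2=\|Y\|\le T+2\beta$, while the trace constraint gives $\langle u,v\rangle\ge T-\beta-a\beta$. Put $z:=(u+v)/2$ and $z':=(u-v)/2$. Then $\|z'\|^2\le2a\beta$, and the symmetric part of $Y$ is $zz^T-z'z'^T$. Thus $z$ satisfies (14) up to an error $\beta+a\beta+2a^2\beta\le\beta'$, as required.

Testing (15) therefore decides Subset Sum. For fixed $\ell$, we have $k=3\ell+3$, and $B$ is $2^{O(N/\ell)}$ times a polynomial in the original input length. A running time $f(k)B^{o(k)}$ would contradict the hypothesis once $\ell$ is large enough. □

## 6 Conclusions

We have shown that low rank approximation with a fixed number of linear constraints and exceptional weights can be solved globally, in the sense of Theorems 4.1 and 4.2, in randomized polynomial time for every rank. A duality gap does not make the Lagrange multipliers useless. Together with $O(k)$ further parameters and one of $n^{O(k)}$ discrete choices, they determine a solution to any required accuracy.

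The method is a complexity result, and we make no claim about its practical speed. Three questions remain. The first is whether the random perturbation can be removed. The second is whether exact feasibility can be achieved with exponent $O(k)$ when $r\le2m$. The third is whether the inversion bound (8) can guide the restarts of a fast local method such as that of [9].

## Appendix A. Proof of Proposition 2.4

Put
$$d:=\frac g{4n},\qquad\beta:=\frac{\nu}{2kn2^n},\qquad\sigma:=\frac{\nu\beta}{10kn^2},\qquad\nu':=\frac{\sigma d}2.$$

*An exact representation.* Let $P$ be $(k,g)$-admissible for $S$, with index set $\alpha$. Sort the eigenvalues and cut the list at every gap of length at least $g/n$. Each resulting cluster has width less than $g$. Call a cluster *full* if all its indices lie in $\alpha$, and *mixed* if some but not all do.

Suppose that a mixed cluster $c$ has $p_c$ indices in $\alpha$ and $q_c$ outside. All $p_cq_c$ pairs formed from them are counted in Definition 2.3. Hence
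$$\sum_cp_cq_c\le k,\qquad\sum_c(p_c+q_c)\le2k,\tag{16}$$
and there are at most $k$ mixed clusters.

Every maximal run of consecutive full clusters, except possibly the highest, lies below an eigenvalue whose index is outside $\alpha$. Each such run contributes its own pair to Definition 2.3. So there are at most $k+1$ runs.

Let $\Pi(\tau,\tau')$ be the spectral projector of $S$ for the interval $(\tau,\tau')$. The projector of each run and of each mixed cluster has this form. Its endpoints can be chosen in $[-\Lambda-1,\Lambda+1]$, at distance at least $2d$ from the spectrum.

Consider a mixed cluster with projector $\Pi_c=U_cU_c^T$, where $U_c$ has $p_c+q_c$ orthonormal columns. By the Cauchy–Binet formula, some set of $p_c+q_c$ rows of $U_c$ has squared determinant at least $2^{-n}$. The singular values of this submatrix are at most one, so each is at least $2^{-n/2}$. Thus $\Pi_c$ maps the vectors supported on these rows bijectively onto its range, and $\|\Pi_cv\|^2\ge2^{-n}\|v\|^2$ for such vectors.

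The preimage of the range of $P_c:=P\Pi_c$ has dimension $p_c$. Take a basis matrix of this preimage and multiply it by the inverse of a $p_c\times p_c$ submatrix of largest absolute determinant. We obtain a basis matrix $T_c\in\mathbb R^{n\times p_c}$ with the following form:

- its rows in a set $J_c$ of size $p_c$ form the identity;
- its rows in a disjoint set $J'_c$ of size $q_c$ have entries in $[-1,1]$, by Cramer's rule;
- its other rows vanish.

In particular, $\|T_c\|\le n$. With $Z_c:=\Pi_cT_c$, we have $Z_c^TZ_c\succeq2^{-n}I$ and
$$P=\sum_{j=1}^{k+1}\Pi(\tau_j,\tau'_j)+\sum_cP_c,\qquad P_c=Z_c(Z_c^TZ_c)^{-1}Z_c^T.\tag{17}$$
Unused terms in the first sum have $\tau_j=\tau'_j$.

Call the sequence of pairs $(J_c,J'_c)$ a *pattern*. By (16), a pattern can be written as at most $2k$ indices, each marked as starting a set $J_c$, starting a set $J'_c$, or continuing the current set. So there are at most $(3n+1)^{2k}$ patterns. For a given pattern, let $w$ collect the interval endpoints and the free entries of the matrices $T_c$. There are at most $2(k+1)+2k+k=5k+2$ of these.

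*A rational step function.* We use a variant of Newman's construction [17]. Rational approximation of spectral projectors is also familiar in numerical linear algebra [16]. Choose the least positive integers $l_0$ and $N$ with $2^{l_0}d\ge2\Lambda+2$ and $9^{-N}\le\sigma/(4n)$. Both are $B^{O(1)}$. Define
$$\pi(t):=\prod_{l=0}^{l_0}(t+2^ld)^N,\qquad\chi(t):=\frac{\pi(t)^2}{\pi(t)^2+\pi(-t)^2}.$$
The denominator is positive on $\mathbb R$, and $\chi(-t)=1-\chi(t)$.

For $d\le t\le2\Lambda+2$, every ratio $|t-2^ld|/(t+2^ld)$ is at most one, and at least one of them is at most $1/3$. Hence $|\chi(t)-1|\le9^{-N}$ and $|\chi(-t)|\le9^{-N}$.

Let $h$ equal zero on $(-\infty,-d]$, equal one on $[d,\infty)$, and be affine in between. Let $\tau$ be one of the chosen endpoints, and let $\|S'-S\|\le\nu'$. All eigenvalues of $S'-\tau I$ have absolute value in $[d,2\Lambda+2]$. By (2),
$$\|\chi(S'-\tau I)-h(S-\tau I)\|\le n9^{-N}+\frac{\nu'}{2d}\le\frac\sigma2.$$
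Therefore
$$\widetilde\Pi(\tau,\tau'):=\chi(S'-\tau I)-\chi(S'-\tau'I)$$
is within $\sigma$ of $\Pi(\tau,\tau')$.

*The maps.* For each pattern, let $\widetilde\Pi_c$ be this expression at the endpoints belonging to $c$. Put $\widetilde Z_c:=\widetilde\Pi_cT_c$ and define
$$\Phi(S',w):=\sum_{j=1}^{k+1}\widetilde\Pi(\tau_j,\tau'_j)+\sum_c\widetilde Z_c(\widetilde Z_c^T\widetilde Z_c+\beta I)^{-1}\widetilde Z_c^T.\tag{18}$$
This formula is defined for all $S'$ and $w$.

The term belonging to $c$ equals $\psi(\widetilde Z_c\widetilde Z_c^T)$, where $\psi(t):=t/(t+\beta)$ has Lipschitz constant $1/\beta$ on $[0,\infty)$. At the value of $w$ constructed above,
$$\|\psi(Z_cZ_c^T)-P_c\|\le n2^n\beta,\qquad\|\widetilde Z_c\widetilde Z_c^T-Z_cZ_c^T\|\le3n^2\sigma.$$
Comparing (17) with (18) and using (2), we obtain
$$\|\Phi(S',w)-P\|\le(k+1)\sigma+k\Big(n2^n\beta+\frac{3n^2\sigma}{\beta}\Big)\le\nu.$$
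This proves (a).

For (b), note that (18) has $O(k)$ terms and that $\chi$ has degree and coefficient lengths $B^{O(1)}$. Each term involves at most two nested inversions of positive definite matrices of order at most $n$. Writing each inverse as an adjugate divided by a determinant gives a common positive denominator, with all degrees and coefficient lengths $B^{O(1)}$. A polynomial of such degree in $6k+2$ variables has $B^{O(k)}$ coefficients. Evaluating the determinants on an integer grid and interpolating therefore computes all the polynomials in time $B^{O(k)}$. □
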